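\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{setup}{Set-up}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\risk}{\mathfrak{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
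\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\var}{Var}
\newcommand{\Filter}{\mathtt{Filter}}
\newcommand{\Calibrate}{\mathtt{Calibrate}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textbf{STEP #1}:}}

\title{Polynomial-time estimation of $f(\Sigma)v$ at the operator-norm rate for heavy-tailed corrupted data \& arbitrary spectral functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ samples of a centered vector $x\in\re^p$, of which up to $\epsilon n$ were replaced by an adversary. We assume that $x$ is $L^4$--$L^2$ hypercontractive with constant $L$ and that its covariance satisfies $\|\Sigma\|\le1$ and $\tr\Sigma\le r$, with $(L,r,\epsilon)$ known. With probability $1-\delta$, $\Sigma$ can be estimated in operator norm with error
$\eta\asymp L^2(\frac rn+\frac{\log(1/\delta)}n+\epsilon)^{1/2}$,
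provided the bracket is below an absolute constant. No polynomial-time estimator is known to do so, and there is evidence that none exists. We show that this obstruction disappears when a function of $\Sigma$ only has to be applied to vectors. For every bounded function $f$ on a known compact set $S$ containing the spectrum, a deterministic polynomial-time algorithm estimates $f(\Sigma)v$, simultaneously for all unit vectors $v$, with error at most an absolute constant times $\Omega_{f,S}(\eta)$. Here $\Omega_{f,S}$ is the operator modulus of continuity, so this is the guarantee of the intractable plug-in estimator. For $S\subset[1/2,1]$, $L=2$, $r=p\ge33$ and $\delta\le1/16$, the bound is minimax optimal for every $f$ up to a logarithmic factor, and up to an absolute constant if $10\epsilon^{-1/2}\le p\le\epsilon n$. The method extends to compositions of matrix operations. With $r=p$ and $\eta\le1$, it also estimates $\Sigma^{1/2}v$ with error $O(\eta\log\log(e^e/\eta))$, whatever the condition number. The algorithm combines robust matrix-vector products with a factorization of Schur multipliers.
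\end{abstract}

\section{Introduction}

Many statistical procedures use a covariance matrix $\Sigma$ only through a vector of the form $f(\Sigma)v$. Ridge regression, principal component regression, whitening, Gaussian sampling and projection on principal components are examples. With clean light-tailed data they share one analysis: the sample covariance is close to $\Sigma$ in operator norm, and a perturbation bound for $f$ does the rest.

For heavy-tailed corrupted data, estimators with the optimal operator-norm error also exist \cite{AZ,OR}. They are not known to be computable in polynomial time, and lower bounds in restricted models suggest that they are not \cite{DKS}. Tractable methods have therefore been designed one task at a time. For least squares, Oliveira, Rico and Thompson \cite{ORT} observed that the product $\Sigma v$ can be estimated by robust mean estimation, without estimating $\Sigma$, and they used such products to run a descent method.

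We ask how much of the intractable covariance estimator can be recovered from these products. The difficulty is that their errors are adversarial and not linear in $v$. In general they do not come from any matrix close to $\Sigma$, so perturbation theory does not apply. We show that, for outputs of the form $f(\Sigma)v$, only a constant is lost. Our results can be summarized as follows.
\begin{itemize}
\item[\rm a)] \emph{Every spectral function is tractable}. Given a set containing the spectrum, we match the worst-case guarantee of the plug-in estimator up to an absolute constant. No smoothness of $f$ is needed, the rate depends on the dimension only through a bound on the trace, and one event serves all $f$ and all $v$ (Theorem \ref{thm:main}).
\item[\rm b)] \emph{Optimality for every function}. For well-conditioned $\Sigma$ and $L=2$, no estimator improves on our bound by more than a logarithmic factor. When the outlier and confidence terms dominate and the dimension is not too small, none improves on it by more than a constant (Theorem \ref{thm:minimax}).
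\item[\rm c)] \emph{Compositions}. Any expression built from sums, products, transposes and spectral functions inherits its step-by-step operator-norm perturbation bound, with a constant factor lost at each spectral function. The number of steps enters the running time polynomially (Theorem \ref{thm:circuit}).
\item[\rm d)] \emph{No condition number for the square root}. An operator-norm error $\eta$ on $\Sigma$ only guarantees an error $\sqrt\eta$ on $\Sigma^{1/2}$. With $r=p$, we estimate $\Sigma^{1/2}v$ with error of order $\eta\log\log(1/\eta)$, even if $\Sigma$ is singular (Theorem \ref{thm:sqrt}).
\end{itemize}
Our estimator of the map $v\mapsto f(\Sigma)v$ is not linear, so we do not obtain a matrix that is close to $\Sigma$. The running times are polynomial but far from linear.

\subsection{Related work}

The operator-norm rate under $L^4$--$L^2$ hypercontractivity was obtained up to a logarithm in \cite{MZ}. The sharp form, with contamination, is in \cite{AZ,OR}; see \cite{ORT2} for tensors. The tractable estimator of \cite{Minsker} multiplies the effective rank by $\log(1/\delta)$. The one of \cite{CHKRT} needs certifiable moment bounds and loses a factor $p^{1/4}$ at confidence $1-e^{-p}$. Under contamination, the statistical query bound of \cite{DKS} indicates that efficient algorithms need almost $p^2$ samples, even for Gaussian data.

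Tractable robust methods are known for several particular tasks. These include least squares \cite{ORT,JLST,ABCS}, the leading principal component \cite{JLT} and the generalized method of moments \cite{RS}. We claim no improvement for plain least squares, where specialized methods have a better dependence on the noise. To our knowledge, no earlier tractable estimator covers general spectral functions at the operator-norm rate. The idea of a robust product $\Sigma v$ is taken from \cite{ORT}, but no statement of that paper is used in our proofs.

There are two ways of using inexact products. The usual one approximates $f$ by a polynomial and runs a recurrence. The known bounds then multiply the error of each product by a power of the degree \cite{FMMS,MMS}. For a given smooth $f$ one can do better, for instance by expanding it in resolvents. Such expansions do not give a constant independent of $f$, and nesting them has a cost exponential in the depth of the composition.

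We follow a different route. We keep an explicit matrix $B$, which may be far from $\Sigma$ in operator norm. From $B$ alone we compute a positive semidefinite matrix $\rho$ such that the error of $f(B)v$ is controlled by $\|(\Sigma-B)\rho^{1/2}\|_F$, whatever $\Sigma$ is. This quantity can be measured with robust products. If it is large, the same products move $B$ closer to $\Sigma$ in Frobenius norm, which can only happen polynomially many times.

Several ingredients are classical. The formula for $f(A)-f(B)$ is a double operator integral \cite{BS}. Its factorization goes back to Grothendieck and Haagerup \cite{Pisier}. The link between operator moduli of continuity and Schur multipliers on nets is due to Aleksandrov and Peller \cite{AP2}; we reprove the version we need. The update of $B$ is a relaxation method \cite{MS}, used here in the manner of multicalibration \cite{HKRR}. The concentration argument is PAC-Bayesian \cite{CG,AZ}. The mean estimator is the filter of \cite{DKKLMS}, analyzed as in \cite{HLZ}.

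\subsection{Framework}\label{s:framework}

\begin{assumption}[Heavy tails]\label{a:tails}
The vector $x\in\re^p$ is centered with covariance $\Sigma$, and
$$
\esp\langle x,u\rangle^4\le L^4\langle\Sigma u,u\rangle^2\quad\mbox{for all }u\in\re^p.
$$
Moreover $\|\Sigma\|\le1$ and $\tr\Sigma\le r$. The numbers $L,r\ge1$ are known.
\end{assumption}
The bound $\|\Sigma\|\le1$ is a normalization by a known scale. The choice $r=p$ is always allowed.

\begin{assumption}[Adversarial contamination]\label{a:cont}
The observations $\tilde x_1,\ldots,\tilde x_n$ agree with an iid sample $x_1,\ldots,x_n$ of $x$ outside at most $\epsilon n$ indices, with $\epsilon$ known. The remaining observations are arbitrary and may depend on the whole clean sample.
\end{assumption}

Given $\delta\in(0,1)$, we set
\begin{equation}\label{eq:eta}
K:=\left\lceil200\left(r+\log(1/\delta)+\epsilon n\right)\right\rceil,\qquad\eta:=2^{14}L^2\sqrt{K/n},
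\end{equation}
and we assume throughout that $K\le n$. For a compact set $S\subset\re$ and a bounded $f:S\to\re$, the \emph{operator modulus of continuity} is
$$
\Omega_{f,S}(\tau):=\sup\left\{\|f(A)-f(B)\|:\|A-B\|\le\tau\right\},
$$
where $A,B$ range over real symmetric matrices of any common size with spectra in $S$. It is the guarantee obtained by plugging in an estimator with operator-norm error $\tau$. We will see that $\Omega_{f,S}(\lambda\tau)\le(8\lambda+18)\Omega_{f,S}(\tau)$, so constants in the argument are immaterial.

Running times count real arithmetic operations, evaluations of elementary functions and symmetric eigendecompositions. The pair $(f,S)$ is accessed through a maximal $\tau$-separated subset of $S$ and the values of $f$ on it. Semidefinite programs only need to be solved within a constant factor.

\begin{theorem}\label{thm:main}
Grant Assumptions \ref{a:tails} and \ref{a:cont}. On an event of probability at least $1-\delta$, the following holds for every compact $S\subset[0,1]$ containing the spectrum of $\Sigma$, every bounded $f:S\to\re$ and every $v\in\re^p$. Algorithm \ref{algo:main} returns $\hat w$ with
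$$
\|\hat w-f(\Sigma)v\|_2\le65\,\Omega_{f,S}(3\eta)\,\|v\|_2.
$$
The algorithm is deterministic and runs in time polynomial in $(n,p)$.
\end{theorem}

For the projector on the eigenvalues above a known gap of width $g$, one has $\Omega_{f,S}(\tau)\le\tau/g$. For $f=\log$ and $S=[1/\kappa,1]$, one has $\Omega_{f,S}(\tau)\le\kappa\tau$ \cite{Bhatia}. For the soft threshold $f(t)=(t-3/4)_+$ on $S=[1/2,1]$, one has $\Omega_{f,S}(\tau)\asymp\tau\log\log(1/\tau)$ as $\tau\to0$ \cite{AP2}. The next theorem shows that even this iterated logarithm can be statistically necessary.

Define the scalar modulus
$$
\omega_{f,S}(\tau):=\sup_{a,b\in S,\ a\ne b}|f(a)-f(b)|\min\left\{1,\frac\tau{|a-b|}\right\}.
$$
Fix $(f,S)$ and a unit vector $v$. Let $\risk$ be the infimum of all $t$ for which some estimator, of any computational cost, satisfies $\prob(\|\hat w-f(\Sigma)v\|_2>t)\le\delta$. This is required for all laws satisfying Assumption \ref{a:tails} with $L=2$, $r=p$ and spectrum in $S$, and for all adversaries.

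\begin{theorem}\label{thm:minimax}
Let $S\subset[1/2,1]$, $p\ge33$ and $\delta\le1/16$. Set $\eta_0^2:=\epsilon+\log(1/\delta)/n$ and $\eta_*^2:=p/n+\eta_0^2$, and suppose that $\eta_*\le1/15$. Then, for every bounded $f$,
$$
\frac{\Omega_{f,S}(\eta_*)}{\log(1/\eta_*)}\lesssim\omega_{f,S}(\eta_*)\lesssim\risk\lesssim\Omega_{f,S}(\eta_*).
$$
If also $10/\eta_0\le p\le\epsilon n+\log(1/\delta)$, then $\risk\asymp\Omega_{f,S}(\eta_*)$. All constants are absolute, and the upper bound is attained by Algorithm \ref{algo:main}.
\end{theorem}

We do not close the logarithmic gap outside this range. There is no gap when $\Omega_{f,S}\asymp\omega_{f,S}$.

\begin{definition}[Circuit]\label{def:circuit}
A circuit is a finite sequence of gates. Each gate holds a matrix, obtained from earlier gates by one of the rules below. It also has a norm bound $m$ and an error budget $\tau$.
\begin{center}
\begin{tabular}{lll}
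\toprule
gate & $m$ & $\tau$\\
\midrule
the input $\Sigma$ & $1$ & $3\eta$\\
a known matrix $C$ & $\|C\|$ & $0$\\
$G_1^\top$ & $m_1$ & $\tau_1$\\
$G_1+G_2$ & $m_1+m_2$ & $\tau_1+\tau_2$\\
$G_1G_2$ & $m_1m_2$ & $m_1\tau_2+m_2\tau_1$\\
$f(G_1)$ & $\sup_S|f|$ & any known positive number $\ge65\,\Omega_{f,S}(\tau_1)$\\
\bottomrule
\end{tabular}
\end{center}
In the last rule $\tau_1>0$, the pair $(f,S)$ may depend on the gate, and the true value of $G_1$ must be symmetric with spectrum in $S$.
\end{definition}
Apart from the constants $3$ and $65$, the last column is the usual perturbation analysis of a plug-in estimator.

\begin{theorem}\label{thm:circuit}
On the event of Theorem \ref{thm:main}, the following holds for every circuit and every vector $v$. If the last gate has value $G$ and budget $\tau$, a deterministic algorithm returns $\hat w$ with $\|\hat w-Gv\|_2\le\tau\|v\|_2$. Its running time is polynomial in $(n,p)$, in the number and dimensions of the gates, and in the ratios $\diam(S)/\tau_1$ at the function gates.
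\end{theorem}

\begin{theorem}\label{thm:sqrt}
Grant Assumptions \ref{a:tails} and \ref{a:cont} with $r=p$, and suppose that $\eta\le1$. Let $\eta':=C\eta\log\log(e^e/\eta)$, for a large enough absolute constant $C$. On an event of probability at least $1-\delta$, for every $v\in\re^p$, a deterministic polynomial-time algorithm returns $\hat w$ with
$$
\|\hat w-\Sigma^{1/2}v\|_2\le\eta'\|v\|_2.
$$
On the same event, the conclusions of Theorems \ref{thm:main} and \ref{thm:circuit} hold with $(\Sigma^{1/2},\eta')$ in place of $(\Sigma,\eta)$.
\end{theorem}

For $L=2$, Theorem \ref{thm:minimax} with $f(t)=\sqrt t$ shows that this rate is optimal up to the iterated logarithm.

\section{Notation}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The commutator is $[A,B]:=AB-BA$, and $A\circ B$ is the entrywise product. We set $\calK:=\{B\in\re^{p\times p}:B=B^\top,\ 0\preceq B\preceq I\}$.

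Let $R\succeq0$. For a vector $u$ and a matrix $M$, we define
$$
\|u\|_R^2:=\langle Ru,u\rangle,\qquad|M|_R^2:=\tr(MRM^\top).
$$
Then $|\cdot|_R$ is a Euclidean seminorm, $|M|_R^2$ is linear in $R$, and
\begin{gather*}
|M|_{vv^\top}=\|Mv\|_2,\qquad|M|_R\le\|M\|\sqrt{\tr R},\\
|M'M|_R\le\|M'\|\,|M|_R,\qquad|MM'|_R=|M|_{M'RM'^\top}.
\end{gather*}
Finally, $\Omega^{(d)}_{f,S}$ is defined like $\Omega_{f,S}$, with matrices of size at most $d$.

\section{Concentration bounds}

\begin{tcolorbox}
\begin{setup}
Let $K$ be as in \eqref{eq:eta}. We form $K$ disjoint buckets of $\ell:=\lfloor n/K\rfloor\ge n/(2K)$ consecutive indices. We write $\tilde\Sigma_i$ for the average of $\tilde x_j\tilde x_j^\top$ over bucket $i$. We set $\theta:=512L^2/\sqrt\ell$, so that $13\theta\le\eta$.
\end{setup}
\end{tcolorbox}

The next lemma is proved in the Appendix.

\begin{lemma}[Bilinear process]\label{lem:mom}
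Let $T,T'\succeq0$ have norm at most $1$ and trace at most $r$. Let $X$ be a random matrix such that $\var(w^\top Xu)\le\sigma^2\|w\|_T^2\|u\|_{T'}^2$ for all $u,w$. Let $Z_1,\ldots,Z_K$ be the bucket averages of an iid sample of $X-\esp X$. Then, with probability at least $1-\delta$, for all unit vectors $u,w$,
$$
\#\left\{i:|w^\top Z_iu|>512\sigma/\sqrt\ell\right\}\le K/16-\epsilon n.
$$
\end{lemma}

\begin{corollary}[Product process]\label{cor:mom}
Grant Assumptions \ref{a:tails} and \ref{a:cont}.
\begin{itemize}
\item[\rm (i)] On an event $\calE$ of probability at least $1-\delta$, for all unit $u,w$, at most $K/16$ buckets satisfy $|w^\top(\tilde\Sigma_i-\Sigma)u|>\theta$.
\item[\rm (ii)] If $r=p$, then on an event $\calE'$ of probability at least $1-\delta$, for all $u,w$, at most $K/16$ buckets satisfy $|w^\top(\tilde\Sigma_i-\Sigma)u|>\theta\|u\|_\Sigma\|w\|_\Sigma$.
\end{itemize}
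\end{corollary}
\begin{proof}
At most $\epsilon n$ buckets contain an outlier. For (i), apply Lemma \ref{lem:mom} to $X=xx^\top$, with $T=T'=\Sigma$ and $\sigma=L^2$. The variance bound follows from Cauchy--Schwarz and Assumption \ref{a:tails}.

For (ii), let $x':=(\Sigma^\dagger)^{1/2}x$, where $\Sigma^\dagger$ is the pseudo-inverse. Then $x=\Sigma^{1/2}x'$ almost surely, and $x'$ satisfies Assumption \ref{a:tails} with the same $L$ and $r=p$. Apply the lemma to $x'x'^\top$, in the directions of $\Sigma^{1/2}u$ and $\Sigma^{1/2}w$.
\end{proof}

\section{Pre-processing \& probabilistic arguments}

This section turns the sample into a procedure for approximate matrix-vector products. After it, the sample is accessed only through that procedure.

\begin{algorithm}[H]
\caption{$\Filter(z_1,\ldots,z_K;\vartheta)$}\label{algo:filter}
\begin{algorithmic}[1]
\small
\STATE Set $c_i:=1$ for all $i$.
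\STATE Compute the mean $\hat z$ and the covariance of the $z_i$ with weights $c_i/\sum_jc_j$. Let $\lambda$ be its top eigenvalue and $w$ a corresponding unit eigenvector.
\STATE If $\lambda\le144\vartheta^2$, return $\hat z$.
\STATE Set $s_i:=\langle z_i-\hat z,w\rangle^2$ and $c_i\leftarrow c_i(1-s_i/\max\{s_j:c_j>0\})$ for all $i$. If all weights vanish, return $0$. Otherwise go to line 2.
\end{algorithmic}
\end{algorithm}

Each round sets a new weight to zero, so there are at most $K$ rounds. The following guarantee is known up to constants \cite{HLZ}. A proof is in the Appendix.

\begin{lemma}\label{lem:filter}
Let $\mu\in\re^p$ and $\vartheta>0$. Suppose that, for every unit $w$, at most $K/16$ indices satisfy $|\langle z_i-\mu,w\rangle|>\vartheta$. Then $\Filter(z_1,\ldots,z_K;\vartheta)$ is within $13\vartheta$ of $\mu$.
\end{lemma}

\begin{definition}[Oracle]
An \emph{oracle} for $A\in\calK$ maps each unit vector $u$ to a vector $g(u)$ and a tolerance $s(u)$ with $\|g(u)-Au\|_2\le s(u)$. It is an \emph{$\eta$-oracle} if $s\equiv\eta$.
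\end{definition}

\begin{proposition}\label{prop:oracle}
\begin{itemize}
\item[\rm (i)] On $\calE$, the map $g(u):=\Filter(\tilde\Sigma_1u,\ldots,\tilde\Sigma_Ku;\theta)$ is an $\eta$-oracle for $\Sigma$.
\item[\rm (ii)] Let $r=p$, $\eta\le1$ and $\Sigma_+:=\Sigma+\eta^2I$. On $\calE'$, there is a polynomial-time oracle for $\Sigma$ with $\eta^2\le s(u)\le2\eta\|u\|_{\Sigma_+}$.
\end{itemize}
\end{proposition}
\begin{proof}
Item (i) follows from Corollary \ref{cor:mom}(i) and Lemma \ref{lem:filter}.

For (ii), let $\nu(u)$ be a median of the numbers $u^\top\tilde\Sigma_iu$. Corollary \ref{cor:mom}(ii) with $w=u$ gives $\frac12\|u\|_\Sigma^2\le\nu(u)\le2\|u\|_\Sigma^2$, because $\theta\le1/13$. Hence $h(u):=(2\nu(u)+\eta^2)^{1/2}$ satisfies
$$
\max\{\eta,\|u\|_\Sigma\}\le h(u)\le2\|u\|_{\Sigma_+}.
$$
Since $\|w\|_\Sigma\le1$ for unit $w$, Lemma \ref{lem:filter} applies to the points $\tilde\Sigma_iu$ with $\mu=\Sigma u$ and $\vartheta=\theta h(u)$. Take $s(u):=\eta h(u)$.
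\end{proof}

\begin{remark}
An $\eta$-oracle is much weaker than a matrix at distance $\eta$ from $A$. Let $A=\frac12(I+ww^\top)$, with $w$ uniform on the sphere. The answer $u/2$ is valid unless $|\langle u,w\rangle|>2\eta$, which has probability at most $2e^{-2p\eta^2}$. So telling $A$ from $I/2$ takes exponentially many queries in $p\eta^2$. In particular, a computation that is stable under operator-norm perturbations need not be feasible with an oracle.
\end{remark}

\section{Pre-algorithms \& deterministic arguments}

\subsection{Calibrating a matrix on its own tests}

A \emph{test map} $\calR$ assigns to each $B\in\calK$ a finite list of positive semidefinite matrices. It need not be continuous in $B$. We look for a matrix $B$ that agrees with $A$ on the tests that $B$ itself generates.

\begin{algorithm}[H]
\caption{$\Calibrate(g,s,\calR)$}\label{algo:calibrate}
\begin{algorithmic}[1]
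\small
\STATE Set $B:=0$.
\FOR{each nonzero $\rho\in\calR(B)$}
\STATE Rescale $\rho$ to have trace $1$ and diagonalize it as $\rho=\sum_j\rho_ju_ju_j^\top$.
\STATE Set $G:=\sum_jg(u_j)u_j^\top$ and $\sigma^2:=\sum_j\rho_js(u_j)^2$.
\IF{$|G-B|_\rho>2\sigma$}
\STATE Replace $B$ by the Frobenius projection of $B+\frac12(G-B)\rho$ on $\calK$. Restart line 2.
\ENDIF
\ENDFOR
\RETURN $B$.
\end{algorithmic}
\end{algorithm}

The projection is computed by taking the symmetric part and clipping its eigenvalues to $[0,1]$.

\begin{proposition}\label{prop:calibrate}
Let $(g,s)$ be an oracle for $A\in\calK$ with $s\ge s_0>0$. Algorithm \ref{algo:calibrate} stops after at most $p/s_0^2$ updates. Its output $B$ satisfies, for every $\rho=\sum_j\rho_ju_ju_j^\top$ in $\calR(B)$, with the eigenvectors used in line 3,
$$
|A-B|_\rho^2\le9\sum_j\rho_js(u_j)^2.
$$
For an $\eta$-oracle, this reads $|A-B|_\rho^2\le9\eta^2\tr\rho$.
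\end{proposition}
\begin{proof}
By homogeneity, let $\tr\rho=1$. We have $|G-A|_\rho^2=\sum_j\rho_j\|g(u_j)-Au_j\|_2^2\le\sigma^2$. If the test is passed, the triangle inequality gives $|A-B|_\rho\le3\sigma$.

Suppose instead that $t:=|G-B|_\rho>2\sigma$, and let $D:=(G-B)\rho$. Since $\rho^2\preceq\rho$, we have $\|D\|_F^2\le t^2$. By Cauchy--Schwarz,
$$
\tr\left((A-B)D^\top\right)=t^2+\tr\left((A-G)\rho(G-B)^\top\right)\ge t^2-\sigma t\ge t^2/2.
$$
The set $\calK$ is convex and contains $A$. So the new iterate $B^+$ satisfies
$$
\|B^+-A\|_F^2\le\|B+D/2-A\|_F^2\le\|B-A\|_F^2-t^2/4\le\|B-A\|_F^2-s_0^2.
$$
The initial value is $\|A\|_F^2\le p$.
\end{proof}

We always halt the algorithm after $p/s_0^2$ updates, so the running time is also bounded when the oracle is not valid.

\subsection{Factorizing divided differences}

\begin{tcolorbox}
\begin{setup}\label{setup:net}
Fix a compact $S\subset\re$, a bounded $f:S\to\re$ and $\tau>0$. Let $N=\{t_1,\ldots,t_q\}$ be a maximal subset of $S$ with mutual distances at least $\tau$, so that $q\le1+\diam(S)/\tau$. Let $\pi:\re\to N$ be a nearest-point map, so that $|\pi(t)-t|\le\tau$ on $S$. Define
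$$
\Delta_{ij}:=\frac{f(t_i)-f(t_j)}{t_i-t_j}\quad(i\ne j),\qquad\Delta_{ii}:=0,\qquad\gamma:=\max_{\|Y\|\le1}\|\Delta\circ Y\|.
$$
We write $\Delta_i$ for the $i$th row of $\Delta$, viewed as a column vector.
\end{setup}
\end{tcolorbox}

We use the following classical fact; see \cite[Chapter 5]{Pisier}, and \cite{LSS} for real matrices. For any real matrix $M$,
\begin{equation}\label{eq:haagerup}
\max_{\|Y\|\le1}\|M\circ Y\|=\min\left\{\max_i\|a_i\|_2\max_j\|b_j\|_2:\ M_{ij}=\langle a_i,b_j\rangle\mbox{ for all }i,j\right\}.
\end{equation}
Apply it to $\Delta$, scale so that $\|b_j\|_2\le1$ and $\|a_i\|_2\le\gamma$, and let $Q$ be the Gram matrix of the $b_j$. By Cauchy--Schwarz, with $\bar\gamma=\gamma$,
\begin{equation}\label{eq:Q}
Q\succeq0,\qquad Q_{jj}\le1\ \mbox{ for all }j,\qquad\Delta_i\Delta_i^\top\preceq\bar\gamma^2Q\ \mbox{ for all }i.
\end{equation}
These conditions form a semidefinite program in the variables $(\bar\gamma^2,\bar\gamma^2Q)$. A solution with $\bar\gamma\le2\gamma$ can thus be computed in time polynomial in $q$. An approximate solution is made exactly feasible by adding a small multiple of the identity.

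The important feature of the next lemma is that $\rho_1$ does not depend on $A'$.

\begin{lemma}\label{lem:state}
Let $(Q,\bar\gamma)$ satisfy \eqref{eq:Q}. Let $B'=\sum_jt_j\Pi_j$ be symmetric with spectral projectors $\Pi_j$, and let $R\succeq0$. Set $\rho_1:=\sum_{j,k}Q_{jk}\Pi_jR\Pi_k$. Then $\rho_1\succeq0$ and $\tr\rho_1\le\tr R$. Moreover, for every symmetric $A'$ with spectrum in $N$,
$$
|f(A')-f(B')|_R\le\bar\gamma\,|A'-B'|_{\rho_1}.
$$
\end{lemma}
\begin{proof}
Consider the linear map $\Phi(M):=\sum_{j,k}M_{jk}\Pi_jR\Pi_k$. We have $\Phi(yy^\top)=YRY\succeq0$ with $Y=\sum_jy_j\Pi_j$. So $\Phi$ preserves the order $\preceq$, and $\rho_1=\Phi(Q)\succeq0$. Also, $\tr\rho_1=\sum_jQ_{jj}\tr(\Pi_jR)\le\tr R$.

Write $A'=\sum_it_iP_i$ and $E:=A'-B'$. Then $P_iE\Pi_j=(t_i-t_j)P_i\Pi_j$, and so
$$
P_i\left(f(A')-f(B')\right)=\sum_j\left(f(t_i)-f(t_j)\right)P_i\Pi_j=P_iE\sum_j\Delta_{ij}\Pi_j.
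$$
The $P_i$ are orthogonal projectors with sum $I$. Therefore
$$
|f(A')-f(B')|_R^2=\sum_i\tr\left(P_iE\,\Phi(\Delta_i\Delta_i^\top)E\right)\le\bar\gamma^2\sum_i\tr(P_iE\rho_1E)=\bar\gamma^2|E|_{\rho_1}^2.\qedhere
$$
\end{proof}

\begin{lemma}\label{lem:modulus}
In Set-up \ref{setup:net}:
\begin{itemize}
\item[\rm (i)] $\tau\gamma\le8\,\Omega^{(2q)}_{f,S}(\tau)$.
\item[\rm (ii)] $\Omega_{f,S}(\lambda\tau)\le(8\lambda+18)\,\Omega^{(2q)}_{f,S}(\tau)$ for every $\lambda\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
\underline{Proof of (i)}: Let $Y$ attain the maximum defining $\gamma$. Set $H_{ij}:=\tau/(t_i-t_j)$ for $i\ne j$, $H_{ii}:=0$, and $X:=H\circ Y$. By separation, each row of $H$ has squared norm at most $2\sum_{k\ge1}k^{-2}<4$. Taking these rows as the $a_i$ and the canonical basis as the $b_j$ in \eqref{eq:haagerup} gives $\|X\|\le2$. With $D:=\diag(t_1,\ldots,t_q)$,
$$
[D,X]=\tau(Y-\diag Y),\qquad[f(D),X]=\tau\,\Delta\circ Y.
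$$
Now let
$$
A:=\begin{pmatrix}D&0\\0&D\end{pmatrix},\qquad Z:=\begin{pmatrix}0&X\\-X^\top&0\end{pmatrix},\qquad U_s:=e^{sZ},\qquad B:=U_{1/4}AU_{1/4}^\top.
$$
The matrices $U_s$ are orthogonal, $\|Z\|\le2$ and $\|[Z,A]\|\le2\tau$. The matrix $W:=[Z,f(A)]$ has norm $\tau\gamma$. For every $M$,
$$
U_{1/4}MU_{1/4}^\top-M=\int_0^{1/4}U_s[Z,M]U_s^\top\,ds.
$$
Taking $M=A$ gives $\|B-A\|\le\tau/2$. Next take $M=f(A)$ and use $\|U_sWU_s^\top-W\|\le4s\|W\|$. This gives
$$
\|f(B)-f(A)\|\ge\|W\|\left(\tfrac14-\tfrac18\right)=\tau\gamma/8.
$$
Both $A$ and $B$ have size $2q$ and spectrum in $S$, which proves (i).

\underline{Proof of (ii)}: Let $A,B$ have spectra in $S$ and $\|A-B\|\le\lambda\tau$. Replacing $A$ by $\pi(A)$ changes $A$ by at most $\tau$ and $f(A)$ by at most $\Omega^{(1)}_{f,S}(\tau)$. The same holds for $B$. Lemma \ref{lem:state} with $\bar\gamma=\gamma$ and $R$ of rank one gives
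$$
\|f(\pi(A))-f(\pi(B))\|\le\gamma\|\pi(A)-\pi(B)\|\le(\lambda+2)\tau\gamma.
$$
We conclude with (i).
\end{proof}

\subsection{The test of a spectral function}

The iterates of Algorithm \ref{algo:calibrate} need not have their spectrum near $S$. A second test takes care of this. Fix a solution of \eqref{eq:Q} with $\bar\gamma\le2\gamma$. Given a symmetric $B$ with orthonormal eigenvectors $b_k$, and given $R\succeq0$, let $\rho_1$ be as in Lemma \ref{lem:state} with $B':=\pi(B)$. Define
\begin{equation}\label{eq:rho}
\rho_2:=\sum_k\langle\rho_1b_k,b_k\rangle\,b_kb_k^\top,\qquad\rho(B,R):=\frac{\rho_1+\rho_2}2.
\end{equation}
Note that $\rho(B,R)$ is linear in $R$ and that $\tr\rho(B,R)\le\tr R$.

\begin{proposition}\label{prop:gate}
Let $\tr R=1$ and $\rho:=\rho(B,R)$. For every symmetric $A$ with spectrum in $S$,
$$
|f(A)-f(\pi(B))|_R\le\Omega_{f,S}(\tau)\left(33+32\,\frac{|A-B|_\rho}\tau\right).
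$$
\end{proposition}
\begin{proof}
Let $A':=\pi(A)$. Then $\|A-A'\|\le\tau$ and $\|f(A)-f(A')\|\le\Omega_{f,S}(\tau)$. By Lemma \ref{lem:state},
$$
|f(A)-f(B')|_R\le\Omega_{f,S}(\tau)+\bar\gamma\left(\tau+|A-B|_{\rho_1}+|B-B'|_{\rho_1}\right).
$$
Let $Bb_k=\mu_kb_k$. The spectrum of $A'$ lies in $N$, so $\dist(\mu_k,N)\le\|(A'-B)b_k\|_2$. Hence
$$
|B-B'|_{\rho_1}^2=\sum_k\langle\rho_1b_k,b_k\rangle\dist(\mu_k,N)^2\le|A'-B|_{\rho_2}^2\le\left(\tau+|A-B|_{\rho_2}\right)^2.
$$
Since $|A-B|_{\rho_1}+|A-B|_{\rho_2}\le2|A-B|_\rho$, we get
$$
|f(A)-f(B')|_R\le\Omega_{f,S}(\tau)+2\bar\gamma\left(\tau+|A-B|_\rho\right).
$$
Finally, $\bar\gamma\le16\,\Omega_{f,S}(\tau)/\tau$ by Lemma \ref{lem:modulus}(i).
\end{proof}

\section{Master algorithm}

\begin{algorithm}[H]
\caption{$\mathtt{Robust\mbox{-}Function}(f,S,v)$}\label{algo:main}
\textbf{Input}: a pair $(f,S)$, a vector $v\ne0$, and the $\eta$-oracle $g$ of Proposition \ref{prop:oracle}(i).
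\begin{algorithmic}[1]
\small
\STATE Form $(N,\pi,\Delta)$ as in Set-up \ref{setup:net} with $\tau:=3\eta$. Solve \eqref{eq:Q} with $\bar\gamma\le2\gamma$.
\STATE Define $\calR(B):=\{\rho(B,vv^\top/\|v\|_2^2)\}$ by \eqref{eq:rho}.
\STATE Set $B:=\Calibrate(g,\eta,\calR)$.
\RETURN $\hat w:=f(\pi(B))v$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on $\calE$, which does not depend on $(f,S,v)$. By homogeneity, let $\|v\|_2=1$. Let $B$ be the output of line 3 and $\rho:=\rho(B,vv^\top)$. Proposition \ref{prop:calibrate} gives $|\Sigma-B|_\rho\le3\eta=\tau$. Proposition \ref{prop:gate} with $R=vv^\top$ then gives the error bound.

Since $\eta^2\ge1/n$, the net has at most $1+\sqrt n$ points and there are at most $pn$ updates. Each test calls the oracle at most $p$ times.
\end{proof}

Because $v$ is arbitrary, it may be computed from the same sample. This gives a result for regression with heterogeneous noise.

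\begin{corollary}[Spectral regression]\label{cor:regression}
Let $(y,x)$ be a label-feature pair with $x$ as in Assumption \ref{a:tails}. Suppose that at most $\epsilon n$ pairs of the sample are replaced. Suppose also that the covariance of $yx$ has norm at most $\sigma^2$ and trace at most $r\sigma^2$, with $\sigma>0$ known. Let $c:=\esp[yx]$ and $\eta_y:=2^{14}\sigma\sqrt{K/n}$. With probability at least $1-2\delta$, for all $(f,S)$ as in Theorem \ref{thm:main}, a polynomial-time estimator satisfies
$$
\|\hat b-f(\Sigma)c\|_2\le65\,\Omega_{f,S}(3\eta)\left(\|c\|_2+\eta_y\right)+\eta_y\sup_S|f|.
$$
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:mom} to the $p\times1$ matrix $X=yx$. By Lemma \ref{lem:filter}, filtering its corrupted bucket averages gives $\hat c$ with $\|\hat c-c\|_2\le\eta_y$. Run Algorithm \ref{algo:main} with $v=\hat c$.
\end{proof}

Ridge regression is the case $f(t)=1/(t+\lambda)$. Principal component regression is the case where $f(t)=1/t$ above a known spectral gap and $f(t)=0$ below it.

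\subsection{Compositions}

\begin{proof}[Proof of Theorem \ref{thm:circuit}]
We only use that the input $A=\Sigma$ lies in $\calK$ and has an $\eta$-oracle. The test is computed by a backward pass through the circuit.

\step{1} We first remove the transposition gates. Give each gate a \emph{mirror} gate that holds its transpose, using $(G_1+G_2)^\top=G_1^\top+G_2^\top$ and $(G_1G_2)^\top=G_2^\top G_1^\top$. The input gate and the function gates are their own mirrors. A gate and its mirror have the same $(m,\tau)$, and the size of the circuit at most doubles.

Given $B\in\calK$, evaluate the circuit at $B$ and call $\hat G$ the value of the gate whose true value is $G$. At a function gate we set $\hat G:=f(\pi(\bar G_1))$, where $\bar G_1:=(\hat G_1+\hat G_1^\top)/2$ and $\pi$ is as in Set-up \ref{setup:net} at resolution $\tau_1$. By induction, $\|G\|\le m$ and $\|\hat G\|\le m$ at every gate, and $\hat G=G$ whenever $\tau=0$.

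\step{2} For a gate with $\tau>0$ and a matrix $R\succeq0$, define
$$
\psi_G(R):=\frac{|G-\hat G|_R^2}{\tau^2}-\tr R.
$$
This is linear in $R$. We claim that, at each such gate other than the input,
\begin{equation}\label{eq:back}
\psi_G(R)\le\psi_{G'}(R')+\psi_{G''}(R''),
\end{equation}
where $G',G''$ are earlier gates and $R',R''\succeq0$ are computable from $(B,R)$. Terms with a zero coefficient below correspond to a vanishing error and are omitted.

\emph{Sum}. The triangle inequality and convexity of the square give \eqref{eq:back} with $(G',R')=(G_1,\frac{\tau_1}\tau R)$ and $(G'',R'')=(G_2,\frac{\tau_2}\tau R)$.

\emph{Product}. Write $G-\hat G=G_1(G_2-\hat G_2)+(G_1-\hat G_1)\hat G_2$. Let $\tilde R:=\hat G_2R\hat G_2^\top/m_2^2$, so that $\tr\tilde R\le\tr R$. Then
$$
|G-\hat G|_R\le m_1|G_2-\hat G_2|_R+m_2|G_1-\hat G_1|_{\tilde R}.
$$
The weights $m_1\tau_2/\tau$ and $m_2\tau_1/\tau$ sum to one. Convexity gives \eqref{eq:back} with $(G',R')=(G_2,\frac{m_1\tau_2}\tau R)$ and $(G'',R'')=(G_1,\frac{m_2\tau_1}\tau\tilde R)$.

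\emph{Function}. By linearity, let $\tr R=1$, and set $\rho:=\rho(\bar G_1,R)$. Proposition \ref{prop:gate}, convexity and $\tr\rho\le1$ give
$$
\psi_G(R)\le\frac{33}{65}+\frac{32}{65}\,\frac{|G_1-\bar G_1|_\rho^2}{\tau_1^2}-1\le\frac{32}{65}\left(\frac{|G_1-\bar G_1|_\rho^2}{\tau_1^2}-\tr\rho\right).
$$
Since $G_1$ is symmetric, $G_1-\bar G_1$ is the average of $G_1-\hat G_1$ and its transpose. So \eqref{eq:back} holds with $G_1$ and its mirror, and $R'=R''=\frac{16}{65}\rho$.

\step{3} Let $G$ be the last gate; we may assume that its budget is positive. Attach $vv^\top$ to it and zero to all other gates. Visit the gates in reverse order. At each one, apply \eqref{eq:back} to the attached matrix, and add $R'$ and $R''$ to the matrices attached to $G'$ and $G''$. Each gate is visited once. By linearity, we end with a matrix $\rho_B\succeq0$ at the input gate such that
$$
\frac{\|(G-\hat G)v\|_2^2}{\tau^2}-\|v\|_2^2\le\frac{|A-B|_{\rho_B}^2}{9\eta^2}-\tr\rho_B.
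$$
Run Algorithm \ref{algo:calibrate} with $\calR(B):=\{\rho_B\}$. At its output the right-hand side is at most zero, by Proposition \ref{prop:calibrate}. Return $\hat w:=\hat Gv$.
\end{proof}

\begin{remark}
Blocks of the input are obtained by multiplying by known matrices. Also, $\eta$-oracles for $\Sigma_1$ and $\Sigma_2$ give one for $\Sigma_1\oplus\Sigma_2$. So the proof covers functions of several covariance matrices. For example, let $\Sigma_1,\Sigma_2$ have spectra in $[1/\kappa,1]$. The optimal transport map between the corresponding centered Gaussian laws is
$$
v\mapsto\Sigma_1^{-1/2}\left(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}\right)^{1/2}\Sigma_1^{-1/2}v,
$$
and Definition \ref{def:circuit} gives it a budget $O(\kappa^{5/2}\eta)$. The two-stage least-squares coefficient of instrumental variable regression is also a circuit, in the joint covariance of instruments, features and label. If that joint vector satisfies Assumption \ref{a:tails}, the error is $O(\eta)$, with a constant depending only on known lower bounds for the two inverted matrices.
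\end{remark}

\subsection{Adaptation to small eigenvalues}

So far we have not used that a product is more accurate when $\|u\|_\Sigma$ is small. We now do so.

\begin{proof}[Proof of Theorem \ref{thm:sqrt}]
We work on $\calE'$, with the oracle of Proposition \ref{prop:oracle}(ii), and we let $\|v\|_2=1$. For $B\in\calK$, write $B_+:=B+\eta^2I$ and $E:=\Sigma-B=\Sigma_+-B_+$.

\step{1} We claim that, for any test map, the output $B$ of Algorithm \ref{algo:calibrate} satisfies
\begin{equation}\label{eq:relative}
|E|_\rho\le37\eta\quad\mbox{for every }\rho\in\calR(B)\mbox{ with }\tr(\rho B_+)=1.
\end{equation}
Indeed, Proposition \ref{prop:calibrate} gives $|E|_\rho^2\le36\eta^2\tr(\rho\Sigma_+)$. Since $B_+\succeq\eta^2I$, we have $\tr\rho\le\eta^{-2}$. By Cauchy--Schwarz,
$$
\tr(\rho\Sigma_+)=1+\tr(\rho E)\le1+|E|_\rho\sqrt{\tr\rho}\le1+|E|_\rho/\eta.
$$
So $y:=|E|_\rho/\eta$ satisfies $y^2\le36+36y$, which implies $y\le37$.

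\step{2} Let $\Lambda:=\log(2/\eta)$. Let $h$ be the $4\Lambda$-periodic function with $h(t)=1/(1+e^{-t})$ on $[-\Lambda,\Lambda]$ and $h(t)=h(2\Lambda-t)$ on $[\Lambda,3\Lambda]$. It is continuous. Over one period, $h$ has total variation at most $2$, and $h'$ has total variation at most $1$. Write $h(t)=\sum_{k\in\mathbb Z}c_ke^{\mathrm i\xi_kt}$, where $\xi_k$ is $k$ times the fundamental frequency of the period $4\Lambda$. Integrating by parts once and twice gives
$$
|c_0|\le1,\qquad|c_k|\le\min\left\{\frac1{3|k|},\frac\Lambda{9k^2}\right\}\quad(k\ne0).
$$
Hence $\sum_k|c_k|\lesssim\log\log(e^e/\eta)$. Moreover $\sum_{|k|>M}|c_k|\le\eta^2$ for $M:=\lceil\Lambda/\eta^2\rceil$.

\step{3} Write $\Sigma_+=\sum_ia_i^2P_i$ and $B_+=\sum_jb_j^2\Pi_j$, with $a_i,b_j\in[\eta,\sqrt2]$. Then $|\log b_j-\log a_i|\le\Lambda$, and so $b_j/(a_i+b_j)=h(\log b_j-\log a_i)$. It follows that
$$
\left(\Sigma_+^{1/2}-B_+^{1/2}\right)v=\sum_{i,j}\frac{P_iE\Pi_jv}{a_i+b_j}=\sum_kc_k\,\Sigma_+^{-\mathrm i\xi_k/2}Ez_k,\qquad z_k:=B_+^{(\mathrm i\xi_k-1)/2}v.
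$$
The matrices $\Sigma_+^{-\mathrm i\xi_k/2}$ are unitary. The real matrix $\rho_k:=\operatorname{Re}(z_kz_k^*)$ is positive semidefinite and depends only on $(B,v)$. It satisfies $\tr(\rho_kB_+)=1$ and $|E|_{\rho_k}=\|Ez_k\|_2$.

Run Algorithm \ref{algo:calibrate} with $\calR(B):=\{\rho_k:|k|\le M\}$ and return $\hat w:=B_+^{1/2}v$. For $|k|\le M$ we use \eqref{eq:relative}. For $|k|>M$ we use $\|Ez_k\|_2\le1/\eta$. Since $\|\Sigma_+^{1/2}-\Sigma^{1/2}\|\le\eta$, we obtain
$$
\|\hat w-\Sigma^{1/2}v\|_2\le37\eta\sum_k|c_k|+2\eta\le\eta'.
$$
There are at most $p/\eta^4\le n^2$ updates, so the running time is polynomial.

\step{4} We have built an $\eta'$-oracle for $\Sigma^{1/2}\in\calK$. The proofs of Theorems \ref{thm:main} and \ref{thm:circuit} use nothing else about the input.
\end{proof}

\begin{remark}
Suppose that the spectrum of $\Sigma$ lies in $[1/\kappa,1]$. Theorem \ref{thm:main} estimates $\Sigma^{-1}v$ with error $O(\kappa\eta)\cdot\kappa\|v\|_2$. This is informative when $L^4\kappa^2K/n$ is small, which is the type of condition required in \cite{ORT}. Theorem \ref{thm:sqrt}, applied to $t\mapsto t^{-2}$ on $[\kappa^{-1/2},1]$, gives $O(\sqrt\kappa\,\eta')\cdot\kappa\|v\|_2$. So $\kappa^2$ is replaced by $\kappa$, up to iterated logarithms. For least squares, a condition linear in $\kappa$ was already known \cite{JLST,ABCS}.
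\end{remark}

\section{Optimality}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
We drop the indices $(f,S)$. Since $\eta_*\le1/15$, we have $K\le n$ and $\eta\lesssim\eta_*$. The upper bound follows from Theorem \ref{thm:main} and Lemma \ref{lem:modulus}(ii).

\step{1} Let $t:=\eta_0/8$. We claim that
\begin{equation}\label{eq:twopoint}
\risk\ge\tfrac12\,\Omega^{(p)}(t).
\end{equation}
Let $A,B$ have size at most $p$, spectra in $S$, and $\|A-B\|\le t$. Pad both with the same diagonal block, with entries in $S$, so that they have size $p$. After a common rotation, $\|(f(A)-f(B))v\|_2=\|f(A)-f(B)\|$.

Split $A-B=E_+-E_-$ into its positive and negative parts, and let $C:=A-E_+=B-E_-$. Then $C\succeq0$, because $t\le1/2$. Let $\alpha:=\max\{\epsilon/2,\log(1/\delta)/(4n)\}$, so that $\eta_0^2/8\le\alpha\le1/2$. Define
$$
P_\pm:=(1-\alpha)P_0+\alpha\,\calN(0,E_\pm/\alpha),\qquad P_0:=\calN\left(0,C/(1-\alpha)\right).
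$$
The covariances of $P_+$ and $P_-$ are $A$ and $B$. If a unit direction has variance $a\ge1/2$ under one of these laws, its fourth moment is at most $6a^2+3t^2/\alpha\le6a^2+3/8\le16a^2$. So both laws are in the class.

Let $J$ be the number of samples drawn from the second component. When $J\le\epsilon n$, the adversary replaces these samples by fresh draws from $P_0$. Under both laws, the distribution of the observations then dominates $\beta P_0^{\otimes n}$, where $\beta:=\prob(J\le\epsilon n)$. If $\alpha=\epsilon/2$, Markov's inequality gives $\beta\ge1/2$. Otherwise $\beta\ge(1-\alpha)^n\ge\sqrt\delta$. In both cases $\beta\ge4\delta$. Under one of the two laws, any estimator thus has error at least $\frac12\|f(A)-f(B)\|$ with probability at least $\beta/2>\delta$. This proves \eqref{eq:twopoint}.

\step{2} Suppose that $10/\eta_0\le p\le\epsilon n+\log(1/\delta)$. A net at resolution $t$ has $q\le1+4/\eta_0$ points, so $2q\le p$. Also $\eta_*\le\sqrt2\,\eta_0\le12t$. Lemma \ref{lem:modulus}(ii) and \eqref{eq:twopoint} give $\Omega(\eta_*)\lesssim\risk$.

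\step{3} We now show that $\omega(\eta_*)\lesssim\risk$ in general. Fix distinct $a,b\in S$. Rotating $\diag(a,b)$ by an angle $\varphi$ moves it by $|a-b|\sin\varphi$, and it moves its image under $f$ by $|f(a)-f(b)|\sin\varphi$. So $\omega(t)\le\Omega^{(2)}(t)$, and \eqref{eq:twopoint} gives $\omega(\eta_0)\lesssim\risk$.

For the term $p/n$ we use Fano's inequality. By the Varshamov--Gilbert lemma \cite[Lemma 2.9]{Tsybakov}, there is a set $\mathcal U$ of at least $2^{(p-1)/8}$ unit vectors orthogonal to $v$, with mutual distances at least $1/\sqrt2$. For $u\in\mathcal U$, let
$$
\sin\varphi:=\min\left\{\frac12,\frac{\sqrt{p/n}}{10|a-b|}\right\},\qquad w_u:=v\cos\varphi+u\sin\varphi,\qquad\Sigma_u:=bI+(a-b)w_uw_u^\top.
$$
The laws $\calN(0,\Sigma_u)$ are in the class. The Kullback--Leibler divergence of each from $\calN(0,bI+(a-b)vv^\top)$ is
$$
\frac{(a-b)^2\sin^2\varphi}{2ab}\le\frac p{50n}.
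$$
As $p\ge33$, both $p/50$ and $\log2$ are at most $\frac14\log|\mathcal U|$. So, from $n$ clean samples, every test for $u$ errs with probability at least $1/2$ for some $u$. The targets
$$
f(\Sigma_u)v=f(b)v+(f(a)-f(b))\,w_u\cos\varphi
$$
are at mutual distances at least $|f(a)-f(b)|\sin\varphi\cos\varphi/\sqrt2$. Taking the supremum over $(a,b)$ gives $\omega(\sqrt{p/n})\lesssim\risk$. Since $\omega(\lambda\tau)\le\lambda\omega(\tau)$ for $\lambda\ge1$, we conclude that $\omega(\eta_*)\lesssim\risk$.

\step{4} It remains to compare the two moduli. We use the following inequality from \cite{AP1}. If $g$ is Lipschitz on $\re$ and $A\ne B$ are symmetric with spectra in $[0,1]$, then
$$
\|g(A)-g(B)\|\lesssim\mathrm{Lip}(g)\,\|A-B\|\log\frac e{\|A-B\|}.
$$
Take the net of Set-up \ref{setup:net} at resolution $\eta_*$. Let $g$ interpolate $f$ linearly between the points of the net and be constant beyond its extreme points. Then $\mathrm{Lip}(g)\le\omega(\eta_*)/\eta_*$. Rounding both matrices to the net gives
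$$
\Omega(\eta_*)\le2\omega(\eta_*)+\Omega_{g,[0,1]}(3\eta_*)\lesssim\omega(\eta_*)\log(1/\eta_*).\qedhere
$$
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:mom}}

For vectors $(u',w')$, let $I_i(u',w')$ be the indicator of
$$
|w'^\top Z_iu'|>32\sigma\|w'\|_T\|u'\|_{T'}/\sqrt\ell.
$$
For fixed $(u',w')$ these indicators are independent, and each has mean at most $1/1024$ by Chebyshev's inequality. Hence $\esp\exp(\sum_iI_i)\le e^{K/512}$.

Let $\nu_{u,w}$ be the law of $(u+g,w+g')$, where $g,g'$ are independent $\calN(0,I/r)$ vectors. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$
\int\exp\Big(\sum_iI_i\Big)d\nu_{0,0}\le e^{K/512}/\delta.
$$
For unit $u,w$, the Kullback--Leibler divergence of $\nu_{u,w}$ from $\nu_{0,0}$ equals $r$. On the above event, the Donsker--Varadhan inequality gives, for all unit $u,w$,
\begin{equation}\label{eq:pac}
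\sum_i\int I_i\,d\nu_{u,w}\le K/512+\log(1/\delta)+r.
\end{equation}

Now suppose that $|w^\top Z_iu|>512\sigma/\sqrt\ell$. The average of $(w\pm g')^\top Z_i(u\pm g)$ over the four choices of signs is $w^\top Z_iu$. By symmetry,
$$
|(w+g')^\top Z_i(u+g)|\ge|w^\top Z_iu|
$$
with probability at least $1/4$ over $(g,g')$. Next, $\esp\|w+g'\|_T^2\le2$ and $\esp\|u+g\|_{T'}^2\le2$. So the product of these two seminorms exceeds $16$ with probability at most $1/8$. It follows that $\int I_i\,d\nu_{u,w}\ge1/8$.

By \eqref{eq:pac} and \eqref{eq:eta}, the number of such indices $i$ is at most
$$
\frac K{64}+8\left(r+\log(1/\delta)\right)\le\frac K{64}+\frac K{25}-8\epsilon n\le\frac K{16}-\epsilon n.\eqno\qed
$$

\subsection{Proof of Lemma \ref{lem:filter}}

\step{1} Let $y_i:=z_i-\mu$. Fix $M\succeq0$ with $\tr M=1$, and let $g\sim\calN(0,M)$. Suppose that $\|y_i\|_M>7\vartheta$. Then $\prob(|\langle y_i,g\rangle|\le\sqrt8\,\vartheta)\le3/8$, and also $\prob(\|g\|_2>\sqrt8)\le1/8$. So $|\langle y_i,g\rangle|>\vartheta\|g\|_2$ with probability at least $1/2$. For each $g\ne0$, this inequality holds for at most $K/16$ indices. Taking expectations, at most $K/8$ indices have $\|y_i\|_M>7\vartheta$.

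Apply the minimax theorem to $\sum_ia_i\|y_i\|_M^2$, where $a\in[0,1]^K$ has sum $7K/8$. It yields one such $a$ with
\begin{equation}\label{eq:good}
\sum_ia_iy_iy_i^\top\preceq\frac{7K}8\cdot49\vartheta^2I.
\end{equation}

\step{2} We show by induction that the weights of the algorithm satisfy
\begin{equation}\label{eq:inv}
\sum_ia_i(1-c_i)\le\sum_i(1-a_i)(1-c_i).
\end{equation}
It holds at the start. Suppose that it holds at some round, and let $W:=\sum_ia_ic_i$ and $W':=\sum_i(1-a_i)c_i$. The right-hand side of \eqref{eq:inv} is at most $K/8$, so $W\ge3K/4$. Also $W'\le K/8$.

Let $\bar z$ be the mean of the $z_i$ with weights $a_ic_i/W$. By \eqref{eq:good} and Jensen's inequality, $\|\bar z-\mu\|_2^2\le\frac76\cdot49\vartheta^2$. The variance between the two parts of a mixture is at most its total variance, so $W\|\bar z-\hat z\|_2^2\le\lambda W'$.

If $\lambda\le144\vartheta^2$, these two bounds give
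$$
\|\hat z-\mu\|_2\le\left(7\sqrt{7/6}+12/\sqrt6\right)\vartheta\le13\vartheta.
$$
If $\lambda>144\vartheta^2$, then, using $W-W'\ge5K/8$,
\begin{align*}
\sum_ia_ic_is_i&=\sum_ia_ic_i\langle z_i-\bar z,w\rangle^2+W\langle\bar z-\hat z,w\rangle^2\\
&\le\frac{7K}8\cdot49\vartheta^2+\lambda W'\le\frac\lambda2(W+W')=\frac12\sum_ic_is_i.
\end{align*}
So the update increases the left-hand side of \eqref{eq:inv} by no more than the right-hand side. In particular the weights never all vanish, and the algorithm stops in line 3. \qed

\end{document}
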